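# SHARP NOISE TOLERANCES OF INCREMENTAL QUASI-SUBGRADIENT METHODS FOR QUASI-CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent system of $m$ quasi-convex inequalities on a compact convex set of diameter at most $D$, on which the functions are Hölder continuous of order $p\in(0,1]$ with modulus $L$. Quasi-subgradients carry an error $\varepsilon$ and a deterministic noise of size $R$. For the inexact incremental method of Hu, Liu and Li with constant stepsize $v$, we reduce the term $m^2v$ in the known tolerance to a term of order $mv$. For $m\ge2$, the new tolerance is exact, constants included, up to a factor that tends to one as the tolerance becomes small relative to $LD^p$. Its noise term $L(mRD)^p$ is therefore intrinsic to that method. For $0<R<1$, we then give an incremental method that uses the same information, namely violation tests and noisy quasi-subgradients, and replaces the factor $m^p$ by $O(1+p\ln\min\{m,1/R\})$ when $\varepsilon=0$. For $m\ge 2$ and $0\le\varepsilon<L(D/12)^p$, we determine up to an absolute constant factor the best tolerance of a point returned, with probability at least $3/4$, after a dimension-independent number of such queries.

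**Keywords.** Quasi-convex feasibility problem; Incremental quasi-subgradient method; Deterministic noise; Worst-case tolerance; Lower bound.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be continuous and quasi-convex. The quasi-convex feasibility problem (QFP) asks for a point of

$$S:=\{x\in X: F(x)\le0\},\qquad\text{where } F:=\max_{1\le i\le m}f_i. \tag{1.1}$$

Subgradient methods for convex inequalities go back to Censor and Lent [3] and are surveyed in [1]. The quasi-convex case, which covers ratio and utility constraints, was considered by Goffin, Luo and Ye [5]. Methods with exact quasi-subgradients were developed by Censor and Segal [4], Hu, Yu and Yang [10], and Nimana and Petrot [15]. Convergence rates under several control schemes were obtained by Hu, Li, Yu and Yip [6].

In practice a quasi-subgradient is known only approximately. Deterministic noise was analyzed by Nedić and Bertsekas [14] for convex minimization, and by Hu, Yang and Sim [9] and Yang and Zu [18] for quasi-convex minimization. For the QFP, Hu, Liu and Li [8] studied a cyclic method that takes one noisy step for each violated constraint. With the notation of the abstract, their main estimate [8, Theorem 3.1] is

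$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+2L\Big(\frac12mRD+\frac14m^2(1+R)^2v\Big)^p. \tag{1.2}$$

It sharpens the noise-free estimate of [10], and we know of no better bound for this method.

With constant or diminishing stepsizes, the steps of [8] need only the test $f_i(z)\le\varepsilon$ and a noisy normal direction. We call such methods *value-free*. They suit constraints that express preferences and have no common numerical scale. If the values of different constraints can be compared, one may instead apply [9] to $F$ and obtain a tolerance free of $m$. Comparison oracles, as in [17], also supply information that is unavailable here.

In this paper we determine how the tolerance depends on $m$, both for the method of [8] and for value-free methods in general. We assume that $S\neq\emptyset$, that $X$ is compact, and that the Hölder condition holds on $X$. The last condition is used in the proof of (1.2), and (1.2) fails without it (Remark 3.1).

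First, we replace the right-hand side of (1.2) by

$$T_v:=\varepsilon+L\Big(mRD+\frac{mv}2\Big)^p+L\Big(\Big\lfloor\frac m2\Big\rfloor(1+R)v\Big)^p. \tag{1.3}$$

For $m\ge2$ and $\theta:=(T_v/L)^{1/p}/D\le1/10$, we show that $T_v-\varepsilon$ is attained up to the factor $(1-5\theta)^4$.

Second, we overcome the noise term $L(mRD)^p$ without using more information. For $0<R<1$, we add a probing step to the cyclic method. It leads to a tolerance of order

$$\Lambda:=\min_{J\in\{1,2,\dots\}}J\Big(\varepsilon+L\big(m_R^{1/J}RD\big)^p\Big),\qquad m_R:=\min\{m,1/R\}. \tag{1.4}$$

When $mR\le1$, the term $J=1$ is the noise floor of [8] up to a constant. For $\varepsilon=0$, the minimum is of order $(1+p\ln m_R)L(RD)^p$.

Third, for $m\ge2$ and $\varepsilon<L(D/12)^p$, we prove that no value-free method with a dimension-independent number of queries returns, with probability at least $3/4$ on every instance, a point whose violation is at most $\Lambda/2400$.

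Section 2 collects notations and two lemmas. Section 3 treats the method of [8]. Section 4 presents the probing method and proves its optimality.

## 2. Notations and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb S$ for the unit sphere, $e_i$ for the coordinate vectors, and $\mathrm P_X$ for the projection onto $X$. We put $a_+:=\max\{a,0\}$ and $f^+:=\max\{f,0\}$. A function is quasi-convex if its sublevel sets are convex.

**Definition 2.1** ([9, 11]). For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of a quasi-convex function $f$ at $z$ is
$$\partial_\varepsilon^{\rm Q}f(z):=\{g:\langle g,y-z\rangle\le0\text{ whenever }f(y)<f(z)-\varepsilon\}.$$

By separation, this cone contains a unit vector.

**Definition 2.2.** Let $p\in(0,1]$ and $L>0$. A function $f$ satisfies the Hölder condition of order $p$ with modulus $L$ on a set $Z$ if $|f(y)-f(x)|\le L\|y-x\|^p$ for all $x\in Z$ and $y\in\mathbb R^n$.

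The first lemma is the estimate of [12, Proposition 2.1] and [7, Lemma 4.1]. We need it with a reference point that is not necessarily a minimizer.

**Lemma 2.1.** *Let $f$ be quasi-convex and satisfy the Hölder condition of order $p$ with modulus $L$ on $\{y\}$. Then, for any $z$ and $g\in\partial^{\rm Q}_\varepsilon f(z)\cap\mathbb S$,*
$$f(z)\le f(y)+\varepsilon+L\langle g,z-y\rangle_+^p.$$

*Proof.* We may assume that $f(z)-\varepsilon>f(y)$. If $t\ge0$ and $Lt^p<f(z)-\varepsilon-f(y)$, then $f(y+tg)<f(z)-\varepsilon$. Hence $\langle g,y+tg-z\rangle\le0$, that is, $t\le\langle g,z-y\rangle$. Take the supremum over such $t$. □

Our examples are built from the functions $\min\{a,\|\cdot-x^*\|^p\}$ and $a-(-\psi)_+^p$, where $\psi$ is convex and $1$-Lipschitz. Both are quasi-convex and satisfy the Hölder condition of order $p$ with modulus $1$ on $\mathbb R^n$. Finite-valued suprema preserve these two properties.

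**Lemma 2.2.** *Let $\alpha>0$, and let $f$ be quasi-convex with $f\ge\min\{\alpha,\|\cdot-x^*\|^p\}$ and $f(z)\le\varepsilon+\alpha$. Then every $g\in\mathbb S$ with $\langle g,z-x^*\rangle\ge\alpha^{1/p}$ belongs to $\partial_\varepsilon^{\rm Q}f(z)$.*

*Proof.* If $f(y)<f(z)-\varepsilon$, then $f(y)<\alpha$, so $\|y-x^*\|<\alpha^{1/p}$. Hence $\langle g,y-z\rangle=\langle g,y-x^*\rangle-\langle g,z-x^*\rangle<0$. □

## 3. The sharp tolerance of the inexact incremental quasi-subgradient method

From now on $S\ne\emptyset$, a point $x^*\in S$ is fixed, and the following two assumptions are in force.

**Assumption 3.1.** Each $f_i$ satisfies the Hölder condition of order $p\in(0,1]$ with modulus $L$ on $X$.

**Assumption 3.2.** $X$ is compact, with diameter at most $D$.

**Remark 3.1.** In [8] the Hölder condition is stated on $S$, but the proof of [8, Lemma 3.1] applies it between iterates. The condition on $S$ alone does not imply (1.2). Take $p=1$, $R=\varepsilon=0$, $v\le1$, $X=[0,1]\times[-1,1]$ and
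$$f_1(y)=\max\{y_2,v|y_1|/4\},\quad f_2(y)=\min\{1,(y_1+y_2-1+v/2)_+/v\},\quad f_3(y)=-y_2.$$
Then $S=\{0\}$, and the condition on $S$ holds with $L=3$. Algorithm 1 below moves from $x_0=(1,v/2)$ to $(1,-v/2)$, skips $f_2$, and returns to $x_0$. Thus $F(x_k)\equiv1$, whereas the bound (1.2) equals $27v/2$.

### 3.1. Inexact incremental quasi-subgradient method

We recall the method of [8]. Its stopping test $F(x_k)\le\varepsilon_k$ is omitted, since a cycle that starts at such a point does not move.

> **Algorithm 1.** Choose $x_0\in X$ and stepsizes $v_k\ge0$. For $k=0,1,\dots$, put $z_{k,0}:=x_k$ and do the following for $i=1,\dots,m$.
>
> - If $f_i(z_{k,i-1})\le\varepsilon_k$, put $z_{k,i}:=z_{k,i-1}$.
> - Otherwise put $z_{k,i}:=\mathrm P_X(z_{k,i-1}-v_k(g_{k,i}+r_{k,i}))$, where $g_{k,i}\in\partial^{\rm Q}_{\varepsilon_k}f_i(z_{k,i-1})\cap\mathbb S$ and $r_{k,i}$ is the noise.
>
> Then put $x_{k+1}:=z_{k,m}$.

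**Assumption 3.3.** $\varepsilon_k\ge0$, $\limsup_k\varepsilon_k=\varepsilon$, and $\|r_{k,i}\|\le R$ for all $k$ and $i$.

In particular, $\|z_{k,i}-z_{k,i-1}\|\le(1+R)v_k$.

### 3.2. Convergence analysis

In [8], the displacement within a cycle is charged to each of the $m$ constraints, and this produces $m^2$. We keep the basic inequality at the sub-iterates and charge the displacement only once. Define
$$\delta_{k,i}:=\big((f_i(z_{k,i-1})-\varepsilon_k)_+/L\big)^{1/p}.$$

**Lemma 3.1.** *Under Assumptions 3.1–3.3, for all $k$ and $i$,*
$$2v_k\delta_{k,i}\le\|z_{k,i-1}-x^*\|^2-\|z_{k,i}-x^*\|^2+2v_kRD+v_k^2. \tag{3.1}$$

*Proof.* This is clear if the constraint is skipped. Otherwise, drop the indices and write $z,z^+$ for $z_{k,i-1},z_{k,i}$. Since $f_i(x^*)\le0$, Lemma 2.1 gives $\langle g,z-x^*\rangle\ge\delta$. The variational inequality of the projection gives
$$\|z^+-x^*\|^2\le\langle z-v(g+r)-x^*,z^+-x^*\rangle\le\tfrac12\|z-vg-x^*\|^2+\tfrac12\|z^+-x^*\|^2+vRD.$$
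Hence $\|z^+-x^*\|^2\le\|z-x^*\|^2-2v\delta+v^2+2vRD$. □

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold and $v_k\equiv v>0$. Put $q:=\lfloor m/2\rfloor$ and $\bar\varepsilon_k:=\max\{\varepsilon_{k-1},\varepsilon_k\}$. Then, for every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\big(F(x_k)-\bar\varepsilon_k\big)\le L\Big(\frac{D^2}{2vK}+mRD+\frac{mv}2\Big)^p+L\big(q(1+R)v\big)^p. \tag{3.2}$$
*In particular, $\liminf_kF(x_k)\le T_v$, with $T_v$ given by (1.3).*

*Proof.* For $k\ge1$, put
$$A_k:=\sum_{i=q+2}^m\delta_{k-1,i}+\sum_{i=1}^{q+1}\delta_{k,i}.$$
If $i\le q+1$, then $z_{k,i-1}$ precedes the $(q+1)$-st step after $x_k$, so it is at most $q$ steps from $x_k$. If $i\ge q+2$, then $z_{k-1,i-1}$ is $m-i+1\le q$ steps before $x_k$. Thus, for each $i$, there is a point $z\in X$ with $\|z-x_k\|\le q(1+R)v$ and $f_i(z)\le\bar\varepsilon_k+LA_k^p$. By Assumption 3.1,
$$F(x_k)\le\bar\varepsilon_k+LA_k^p+L(q(1+R)v)^p.$$
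The sum $A_1+\dots+A_K$ runs over exactly $mK$ consecutive sub-iterations. Summing (3.1) over them yields
$$\frac1K\sum_{k=1}^KA_k\le\frac{D^2}{2vK}+mRD+\frac{mv}2.$$
Concavity of $t\mapsto t^p$ gives (3.2). The last assertion follows by letting $K\to\infty$. □

**Remark 3.2.** (i) Since $a^p+b^p\le2((a+b)/2)^p$ and $m/2+q\le m^2/2$, the tolerance $T_v$ never exceeds the bound (1.2). For $p=1$ and $R=\varepsilon=0$, it equals $(m/2+\lfloor m/2\rfloor)Lv$ instead of $m^2Lv/2$.

(ii) If $R=0$, $\varepsilon_k\equiv0$ and $v=D/\sqrt{mK}$, then (3.2) gives $\min_{k\le K}F(x_k)\le2L(D\sqrt{m/K})^p$. The number of cycles needed for a given accuracy is thus linear in $m$, whereas the basic inequality of [8] gives a quadratic bound.

(iii) If the Hölder condition holds only on $S$, the same proof applies with the last term of (3.2) replaced by $\omega(q(1+R)v)$. Here $\omega$ is a common modulus of continuity of the $f_i$ on $X$.

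The next result removes a factor $2^{1-p}$ from the noise terms of [8, Theorems 3.2 and 3.3]. Part (ii) uses a different dynamic stepsize rule.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold.*

(i) *If $v_k\to0$ and $\sum_kv_k=\infty$, then $\liminf_kF(x_k)\le\varepsilon+L(mRD)^p$.*

(ii) *Let $v_k:=0$ if $F(x_k)-\varepsilon_k\le L(mRD)^p$, and otherwise let $v_k$ be the positive root $v$ of*
$$L(mRD+mv)^p+L((m-1)(1+R)v)^p=F(x_k)-\varepsilon_k.$$
*Then $\limsup_kF(x_k)\le\varepsilon+L(mRD)^p$.*

*Proof.* Put $\Delta_k:=\sum_i\delta_{k,i}$. Assumption 3.1 and (3.1) give
$$F(x_k)-\varepsilon_k\le L\Delta_k^p+L((m-1)(1+R)v_k)^p, \tag{3.3}$$
$$2v_k(\Delta_k-mRD)-mv_k^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2. \tag{3.4}$$

In case (i), summing (3.4) shows that $\liminf_k\Delta_k\le mRD$, and (3.3) gives the assertion.

In case (ii), (3.3) implies $\Delta_k\ge mRD+mv_k$ whenever $v_k>0$. By (3.4), $m\sum_kv_k^2\le D^2$. Hence $v_k\to0$, and the assertion follows from the definition of $v_k$. □

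### 3.3. Sharpness of the tolerances

**Theorem 3.3.** *Let $m\ge2$, $p\in(0,1]$, $L,D>0$, $R\ge0$ and $\varepsilon_k\equiv\varepsilon\ge0$.*

(i) *Let $v>0$ and $\theta:=(T_v/L)^{1/p}/D\le1/10$. There are a QFP in $\mathbb R^4$ and a run of Algorithm 1 with $v_k\equiv v$, satisfying Assumptions 3.1–3.3, such that*
$$F(x_k)\ge\varepsilon+(1-5\theta)^4(T_v-\varepsilon)\quad\text{for all }k.$$

(ii) *Let $\varepsilon+L(mRD)^p\le L(D/2)^p$ and $R<a<mR$. There is a QFP in $\mathbb R^2$ such that, for any stepsizes $v_k\le D/2$, some run satisfying Assumptions 3.1–3.3 has $F(x_k)=\varepsilon+L(aD)^p$ for all $k$.*

*Proof.* (i) By scaling, let $L=v=1$. Put
$$q:=\lfloor m/2\rfloor,\qquad j:=q+1,\qquad\gamma:=RD+\tfrac12,\qquad c:=1-5\theta\in[\tfrac12,1).$$
Since $T_v=(\theta D)^p$, we have $1\le m\gamma\le\theta D$ and $R\le\theta$.

*The orbit.* Choose $w_0,\dots,w_m\in\mathbb R^2$ with $w_0=w_m=0$, $\|w_i-w_{i-1}\|=1$ and $\|w_q\|=q$. For even $m$, traverse a segment of length $q$ and return. For odd $m$, traverse a triangle with sides $q,1,q$. Define
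$$s_i:=D^2-2c^3\gamma\,\big((q-i)\bmod m\big),\qquad h_i:=(s_i-c^2\|w_i\|^2)^{1/2},\qquad z_i:=(h_i,cw_i,0)\in\mathbb R^4.$$
Then $z_m=z_0$ and $\|z_i\|^2=s_i\le D^2$. Since $\|w_i\|\le m/2\le m\gamma$,
$$D^2-h_i^2\le2m\gamma+m^2/4\le3\theta^2D^2,\qquad|h_i^2-h_{i-1}^2|\le2m\gamma+m\le4\theta D.$$
Hence $h_i\ge cD\ge D/2$ and $|h_i-h_{i-1}|\le4\theta$. In particular, consecutive points $z_i$ are at distance at most $1$, so $X:=\operatorname{conv}\{0,z_0,\dots,z_{m-1}\}$ has diameter at most $D$.

The vector $a_i:=z_{i-1}-z_i+Re_1$ has norm at most $c+5\theta=1$. Put
$$g_i:=a_i+(1-\|a_i\|^2)^{1/2}e_4\in\mathbb S,\qquad r_i:=-Re_1.$$
Since $X\perp e_4$, we have $\mathrm P_X(z_{i-1}-g_i-r_i)=z_i$. Moreover,
$$\langle g_i,z_{i-1}\rangle=\tfrac12\big(s_{i-1}-s_i+\|z_{i-1}-z_i\|^2\big)+Rh_{i-1}\ge\tfrac12(s_{i-1}-s_i)+c^2\gamma.$$
Here $\frac12(s_{i-1}-s_i)$ equals $-c^3\gamma$ for $i\ne j$ and $(m-1)c^3\gamma$ for $i=j$. Thus $\langle g_i,z_{i-1}\rangle\ge\alpha_i^{1/p}$, where
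$$\alpha_i:=((c^2-c^3)\gamma)^p\quad(i\ne j),\qquad\alpha_j:=(c^3m\gamma)^p.$$

*The functions.* Put $\tau:=\varepsilon+\alpha_j+(c^3q)^p\le T_v$ and $u:=(2\theta,-\sqrt{1-4\theta^2}\,w_q/q,0)\in\mathbb S$. Then
$$\langle u,z_0\rangle\ge\theta D,\qquad\langle u,z_0-z_q\rangle\ge(c-12\theta^2)q\ge c^3q. \tag{3.5}$$
The last step uses $c-c^3=5\theta c(1+c)\ge15\theta/4$. Define
$$f_i(y):=\min\{\varepsilon+\alpha_i,\|y\|^p\}\quad(i\ne j),$$
$$f_j(y):=\max\big\{\min\{\varepsilon+\alpha_j,\|y\|^p\},\ \tau-\langle u,z_0-y\rangle_+^p\big\}.$$
We have $\varepsilon+\alpha_i\le T_v\le\|z_{i-1}\|^p$. Together with (3.5), this gives $f_i(0)=0$ and $f_i(z_{i-1})=\varepsilon+\alpha_i>\varepsilon$ for every $i$. By Lemma 2.2, $g_i\in\partial^{\rm Q}_\varepsilon f_i(z_{i-1})$. Therefore $z_{k,i}\equiv z_i$ is a run of Algorithm 1. Finally, $1/(1+R)\ge c$, so
$$F(x_k)-\varepsilon\ge\tau-\varepsilon=c^{3p}\big((m\gamma)^p+q^p\big)\ge c^4(T_v-\varepsilon).$$

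(ii) Let $L=1$, $X:=[0,D]\times\{0\}$ and $x_0:=(D,0)$. Put $a_1:=a$ and $a_i:=(mR-a)/(m-1)>0$ for $i\ge2$. Use $g_i:=(a_i,\sqrt{1-a_i^2})$ and $r_i:=(-R,0)$.

The first step of a cycle moves left by $v_k(a-R)\le D/2$. The remaining steps move right and return to $x_0$. Take $f_i:=\min\{\varepsilon+\alpha_i,\|\cdot\|^p\}$, where $\alpha_1:=(aD)^p$ and $\alpha_i:=(a_iD/2)^p$ for $i\ge2$. Every constraint is violated when it is visited, and Lemma 2.2 shows that each $g_i$ is admissible. Moreover, $F(x_0)=\varepsilon+(aD)^p$. □

## 4. A probing quasi-subgradient method with optimal tolerance

By Theorem 3.3(ii), small stepsizes cannot remove the noise term $L(mRD)^p$ from Algorithm 1. The noise of $m-1$ barely violated constraints can cancel the progress made on one badly violated constraint. We now detect this situation without function values.

In this section $\varepsilon\ge0$ is fixed and $0\le R<1$. A *query* $(i,z)$ receives the answer $h=0$ if $f_i(z)\le\varepsilon$. Otherwise it receives some $h=g+r$ with $g\in\partial_\varepsilon^{\rm Q}f_i(z)\cap\mathbb S$ and $\|r\|\le R$. This is exactly the information used by a step of Algorithm 1.

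Fix $\rho>0$ with $RD\le\rho\le D$. By Lemma 2.1 and Definition 2.1, every answer $h$ to $(i,z)$ with $z\in X$ satisfies $\|h\|\le2$ and
$$\langle h,z-x^*\rangle\ge-\rho,\qquad f_i^+(z)\le f_i^+(y)+\varepsilon+L\big(\langle h,z-y\rangle+\rho\big)_+^p\quad(y\in X). \tag{4.1}$$
For $z\in X$, $v>0$ and $\|d\|\le2$, we also have
$$\|\mathrm P_X(z-vd)-x^*\|^2\le\|z-x^*\|^2-2v\langle d,z-x^*\rangle+4v^2. \tag{4.2}$$

### 4.1. Probing incremental quasi-subgradient method

Choose an integer $J\ge2$ and a number $M>1$. Put $\mu:=M^{1/J}$ and $N:=\lceil4D^2/\rho^2\rceil$. The following procedure moves a trial point $y_t$ and inspects the segment $[x,y_t]$ at geometrically spaced points.

> **Probe$(i,x)$.** Let $h_0$ be the answer to $(i,x)$, and put $y_0:=x$. For $t=0,\dots,N-1$, do the following.
>
> (a) If $\langle h_0,x-y_t\rangle>M\rho$, put $d_t:=-h_0$.
>
> (b) Otherwise, for $l=1,\dots,J-1$, let $h_l$ be the answer to $(i,w_l)$, where $w_l:=x+\mu^{l-J}(y_t-x)$. If $\langle h_l,x-w_l\rangle>2\rho$ for some $l$, stop and return $h_l$ as a *cut*. If there is no such $l$, put $d_t:=h_{J-1}$.
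>
> (c) Put $y_{t+1}:=\mathrm P_X(y_t-\rho d_t/4)$.
>
> If no cut has been found, return $h_0$.

> **Algorithm 2.** Choose $x_0\in X$. For $k=0,1,\dots$, put $z_{k,0}:=x_k$. For $i=1,\dots,m$, let $h$ be the vector returned by Probe$(i,z_{k,i-1})$, and put
> $$z_{k,i}:=\mathrm P_X(z_{k,i-1}-vh),\qquad v:=\begin{cases}\rho/4&\text{if $h$ is a cut},\\ \rho/(16m)&\text{otherwise.}\end{cases}$$
> Then put $x_{k+1}:=z_{k,m}$.

A cycle is called *quiet* if it contains no cut. A quiet cycle is a cycle of Algorithm 1 with stepsize $\rho/(16m)$. Each probe makes at most $JN$ queries.

**Remark 4.1.** The test in (b) is an approximate Minty inequality, and inspecting a segment is the device behind Minty's lemma [13]. The choice between (a) and (b) follows Polyak's switching scheme [16]. The count of cuts below is the classical perceptron argument; see [2].

### 4.2. Convergence analysis

Put $U:=J\varepsilon+JL(2\mu\rho)^p$.

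**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, the following hold for Probe$(i,x)$ with $x\in X$.*

(i) *A cut $h$ satisfies $\langle h,x-x^*\rangle>\rho$.*

(ii) *If no cut is found and $\langle h_0,x-x^*\rangle\le(M-1)\rho$, then $f_i(x)\le U$.*

(iii) *If no cut is found and $M\rho\ge3D$, then $f_i(x)\le U-\varepsilon$.*

*Proof.* (i) By (4.1), $\langle h_l,x-x^*\rangle=\langle h_l,x-w_l\rangle+\langle h_l,w_l-x^*\rangle>2\rho-\rho$.

(ii) By (4.2), a step with $\langle d_t,y_t-x^*\rangle>\rho$ decreases $\|y_t-x^*\|^2$ by more than $\rho^2/4$. Since $N\rho^2/4\ge D^2$, some $t<N$ satisfies
$$\langle d_t,y_t-x^*\rangle\le\rho. \tag{4.3}$$
Case (a) cannot occur at this $t$, because it would give
$$\langle d_t,y_t-x^*\rangle=\langle h_0,x-y_t\rangle-\langle h_0,x-x^*\rangle>\rho.$$
So case (b) occurs. Write $w_J:=y_t$. For $1\le l\le J-1$ we have $w_l-w_{l+1}=(\mu-1)(x-w_l)$. Since no cut is found,
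$$\langle h_l,w_l-w_{l+1}\rangle\le2(\mu-1)\rho\qquad(1\le l\le J-1).$$
For $l=J-1$, adding (4.3) gives
$$\langle h_{J-1},w_{J-1}-x^*\rangle\le(2\mu-1)\rho.$$
Moreover,
$$\langle h_0,x-w_1\rangle=\mu^{1-J}\langle h_0,x-y_t\rangle\le\mu^{1-J}M\rho=\mu\rho.$$
Now apply (4.1) to the $J$ links of the chain $x,w_1,\dots,w_{J-1},x^*$. Along each link, $f_i^+$ decreases by at most $\varepsilon+L(2\mu\rho)^p$. Since $f_i^+(x^*)=0$, we obtain $f_i(x)\le U$.

(iii) Here $\langle h_0,x-x^*\rangle\le2D\le(M-1)\rho$, so the argument for (ii) applies. In addition, $\|x-w_1\|\le\mu D/M\le\mu\rho$. Assumption 3.1 therefore bounds the first link by $L(\mu\rho)^p$, without the term $\varepsilon$. □

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\{x_k\}$ be generated by Algorithm 2 with arbitrary admissible answers, and put*
$$T:=J\varepsilon+(J+1)L\big(2M^{1/J}\rho\big)^p.$$
*At least $N$ of the first $5N$ cycles are quiet, and the following hold.*

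(i) *If $M\ge2m$, then among any $\lceil10D^2/\rho^2\rceil$ consecutive iterates there is one with $F(x_k)\le T$. In particular, $\liminf_kF(x_k)\le T$.*

(ii) *If $M\ge16m$, then at least three quarters of the first $N$ quiet cycles start at a point with $F(x_k)\le T$.*

(iii) *If $M\rho\ge3D$, then every quiet cycle starts at a point with $F(x_k)\le T-\varepsilon$.*

*Proof.* Put $\beta:=\rho^2/64$. We follow the change of the squared distance to $x^*$, using (4.2).

- A step along a cut changes it by at most $-16\beta$, by Lemma 4.1(i).
- Any other step changes it by at most $\rho^2/(8m)+\rho^2/(64m^2)\le9\beta/m$, by (4.1).
- If such a step has $f_i(z_{k,i-1})>U$, then Lemma 4.1(ii) improves the last bound to $(9-8M)\beta/m$.

In a quiet cycle, $\|z_{k,i-1}-x_k\|\le\rho/8$ for all $i$. Consequently,
$$F(x_k)\le\max_if_i(z_{k,i-1})+T-U. \tag{4.4}$$
Together with Lemma 4.1(iii), this proves (iii).

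Call a quiet cycle *bad* if $F(x_k)>T$. By (4.4), a bad cycle contains a step with $f_i(z_{k,i-1})>U$. Therefore
$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le\begin{cases}-7\beta&\text{if the cycle is not quiet},\\9\beta&\text{if it is quiet},\\(9-8M/m)\beta&\text{if it is bad.}\end{cases}$$
If $M\ge2m$, every cycle with $F(x_k)>T$ decreases the squared distance by at least $7\beta>\rho^2/10$. This proves (i).

Finally, consider an initial segment of cycles with at most $N$ quiet ones. Suppose that $K_c$ of its cycles are not quiet and $K_b$ are bad. Since $D^2\le16N\beta$, summation gives
$$7K_c+8(M/m)K_b\le25N.$$
Thus $K_c<4N$, which proves the assertion on the first $5N$ cycles. If $M\ge16m$, then also $K_b<N/4$, which proves (ii). □

**Remark 4.2.** Let $R>0$ and $\rho=RD$.

(i) For $\varepsilon=0$, the choice $M=2m$ and $J=\max\{2,\lceil p\ln2m\rceil\}$ gives
$$\liminf_{k\to\infty}F(x_k)\le6\,(3+p\ln2m)\,L(RD)^p,$$
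in place of the noise floor $L(mRD)^p$ of Algorithm 1.

(ii) For any $\varepsilon$, take $J=2$ and $M=3/R$, and stop at the first quiet cycle. Its starting point satisfies
$$F(x_k)\le\varepsilon+3L\big(2\sqrt{3R}\,D\big)^p$$
for every $m$. By contrast, (1.2) says nothing beyond the trivial bound $F\le LD^p$ once $mR\ge1$.

(iii) The price of these improvements is up to $JN$ queries per sub-iteration instead of one.

### 4.3. Optimality of the tolerance

A *value-free method with $Q$ queries* is a possibly randomized procedure that knows $X,m,p,L,D,R,\varepsilon$, makes at most $Q$ adaptive queries at arbitrary points of $\mathbb R^n$, and returns a point of $X$. Recall $\Lambda$ and $m_R$ from (1.4).

**Theorem 4.2.** *Let $m\ge2$, $0<R<1$ and $0\le\varepsilon<L(D/12)^p$.*

(i) *There is a value-free method with $O(mR^{-4}\ln(2m_R))$ queries whose output $x$ satisfies $F(x)\le24\Lambda$ with probability at least $3/4$. This holds in every dimension, for every consistent QFP satisfying Assumptions 3.1 and 3.2, and for all admissible answers.*

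(ii) *For every value-free method with $Q$ queries, there are such a QFP in dimension $m+1+\lceil\log_2(4Q+4)\rceil$ and admissible answers for which $F(x)>\Lambda/2400$ with probability at least $3/8$.*

*Proof.* (i) The expression in (1.4) increases with $J$ for $J\ge p\ln m_R$. It therefore has a minimizer $J^*\le\lceil\ln m_R\rceil$. At $J:=\max\{2,J^*\}$, its value is at most $2\Lambda$.

Run Algorithm 2 with this $J$ and $\rho=RD$. Take $M=16m$ if $mR\le1$, and $M=3/R$ otherwise. Then $2M^{1/J}\le8m_R^{1/J}$ and $J+1\le3J/2$, so $T\le24\Lambda$. Return the starting point of a uniformly chosen cycle among the first $N$ quiet ones. Theorem 4.1(ii) or (iii) gives the assertion, with at most $5mJN^2$ queries.

(ii) By scaling, let $L=1$ and $D=3$, so that $\varepsilon<4^{-p}$. Put
$$\sigma:=\frac R{16},\qquad B:=\min\Big\{\Big\lfloor\frac m2\Big\rfloor+1,\frac1\sigma\Big\},\qquad\psi(\lambda):=\frac{\varepsilon+(\sigma(\lambda-1)/2)^p}{\ln\lambda},\qquad\kappa:=\inf_{1<\lambda\le B}\psi(\lambda).$$
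Note that $B\ge2$ and $m_R\le2B$.

*Step 1: $\Lambda\le1200\,\kappa\ln B$.* For $2\le\lambda\le B$, take $J=\lceil\ln B/\ln\lambda\rceil\le2\ln B/\ln\lambda$ in (1.4). Then $m_R^{1/J}\le2\lambda\le4(\lambda-1)$. Since $RD=96(\sigma/2)$, we get $\Lambda\le768\,\psi(\lambda)\ln B$.

For $1<\lambda<2$, we have $\ln\lambda\le\min\{1,(\lambda-1)^p\}$. Hence $\psi(\lambda)\ge\varepsilon+(\sigma/2)^p=\psi(2)\ln2$. The claim follows because $768/\ln2<1200$.

*Step 2: an auxiliary function.* For $(u,s)\in\mathbb R^2$, define
$$\varphi(u,s):=\max_{1/B\le t\le1}\Big\{\kappa\ln\frac1t-\varepsilon-\Big(\frac{\sigma u/t-|s|-\sigma}2\Big)_+^p\Big\},\qquad\vartheta(u,s):=\max\Big\{\frac1B,\frac{\sigma u}{|s|+\sigma}\Big\}.$$
Since $\sigma/t\le1$, the remarks in Section 2 show that $\varphi$ is quasi-convex and Hölder of order $p$ with modulus $1$. We claim that
$$\varphi(u,s)\le\kappa\ln(1/\bar\vartheta),\qquad\text{where }\bar\vartheta:=\min\{\vartheta(u,s),1\}. \tag{4.5}$$
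The terms with $t\ge\bar\vartheta$ clearly satisfy this bound. If $t<\bar\vartheta$, then $\vartheta>1/B$, and so $\sigma u=\vartheta\,(|s|+\sigma)$. With $\lambda:=\bar\vartheta/t\in(1,B]$, this gives $\sigma u/t-|s|-\sigma\ge\sigma(\lambda-1)$. By the definition of $\kappa$, the term is at most $\kappa\ln(1/t)-\kappa\ln\lambda=\kappa\ln(1/\bar\vartheta)$. This proves (4.5). In particular, $\varphi(1,0)\le0$.

*Step 3: the instances.* Put $\nu:=\lceil\log_2(4Q+4)\rceil$, and write points as
$$y=(y(1),\dots,y(m),y(0),\bar y)\in\mathbb R^m\times\mathbb R\times\mathbb R^\nu.$$
Let $X$ be the product of the probability simplex of $\mathbb R^m$, the set $\{0\}$, and the unit ball of $\mathbb R^\nu$. Its diameter is $\sqrt6<3$. Let $\Xi$ be a maximal subset of that ball with mutual distances at least $1/2$. Comparison of volumes gives $|\Xi|\ge2^\nu$.

Fix $\eta>0$ with $\varepsilon+\eta\le4^{-p}$ and $\eta^{1/p}\le R/24$. For $j\in\{1,\dots,m\}$ and $\xi\in\Xi$, put $x^*:=(e_j,0,\xi)$ and
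$$b(y):=\min\{\varepsilon+\eta,\|y-x^*\|^p\},\qquad f_i:=b\quad(i\ne j),\qquad f_j(y):=\max\{b(y),\varphi(y(j),y(0))\}.$$
Assumptions 3.1 and 3.2 hold, and $x^*\in S$ by (4.5).

*Step 4: answers independent of $(j,\xi)$.* Given a query $(i,z)$, put $\vartheta:=\vartheta(z(i),z(0))$. Let $a$ be the vector with $a(i)=-\sigma/\vartheta$, $a(0)=\operatorname{sgn}z(0)$ (where $\operatorname{sgn}0:=1$), and all other entries zero. The *reference answer* is $h:=a/\|a\|$. By the definition of $\vartheta$,
$$\langle a,z\rangle=|z(0)|-\sigma z(i)/\vartheta\ge-\sigma. \tag{4.6}$$
Since $\langle a,x^*\rangle\le0$ and $\|a\|\ge1$, it follows that $\langle h,z-x^*\rangle\ge-\sigma$.

We show that $h$ is admissible whenever $\|z-x^*\|\ge1/4$. At such a point $f_i(z)\ge\varepsilon+\eta>\varepsilon$, and there are two cases.

Suppose first that $f_i(z)=\varepsilon+\eta$. Let $g$ be the normalization of
$$h+\frac R2\,\frac{z-x^*}{\|z-x^*\|}.$$
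Then $\|g-h\|\le R$ and
$$\langle g,z-x^*\rangle\ge\frac{R/8-\sigma}{3/2}=\frac R{24}\ge\eta^{1/p}.$$
By Lemma 2.2, $g\in\partial_\varepsilon^{\rm Q}f_i(z)$, so $h$ is admissible.

Otherwise $i=j$ and $f_j(z)=\varphi(z(j),z(0))>0$. By (4.5), $\vartheta<1$ and $f_j(z)\le\kappa\ln(1/\vartheta)$. If $\langle a,y-z\rangle>0$, then (4.6) gives $\sigma y(j)/\vartheta-|y(0)|<\sigma$. Taking $t=\vartheta$ in the definition of $\varphi$, we obtain
$$f_j(y)\ge\kappa\ln(1/\vartheta)-\varepsilon\ge f_j(z)-\varepsilon.$$
Thus $h\in\partial_\varepsilon^{\rm Q}f_j(z)$, and $h$ is again admissible.

For the instance $(j,\xi)$, we use the reference answer when $\|z-x^*\|\ge1/4$, and any admissible answer elsewhere.

*Step 5: averaging.* We use Yao's principle [19]. Fix the random choices of the method and run it with the reference answers. This produces at most $Q$ query points and an output $x\in X$, none of which depends on $(j,\xi)$. Now choose $j$ and $\xi$ independently and uniformly.

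The last block of each of these points is at distance less than $1/4$ from at most one element of $\Xi$. Hence, with probability at least $1-(Q+1)2^{-\nu}\ge3/4$, all these last blocks are at distance at least $1/4$ from $\xi$. On this event, the actual run coincides with the reference run, and $F(x)>\varepsilon$.

Fewer than $B$, and hence at most $\lfloor m/2\rfloor$, of the numbers $x(1),\dots,x(m)$ exceed $1/B$. So, independently of the first event, $x(j)\le1/B$ with probability at least $1/2$. In that case the choice $t=1/B$ gives $F(x)\ge\kappa\ln B-\varepsilon$.

Both events hold with probability at least $3/8$. Adding the two inequalities and using Step 1, we then have
$$F(x)>\tfrac12\kappa\ln B\ge\Lambda/2400.$$
Averaging over the random choices of the method yields an instance $(j,\xi)$ with the required property. □

**Remark 4.3.** (i) For $A\ge0$, the minimum of $Je^{A/J}$ over positive integers $J$ lies between $1+A$ and $e(1+A)$. Hence, for $\varepsilon=0$, the optimal tolerance in Theorem 4.2 is
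$$\Theta\Big(\big(1+p\ln\min\{m,1/R\}\big)\,L(RD)^p\Big),$$
with absolute constants. The logarithm is thus unavoidable without function values. By the dimension in part (ii), this remains true for any number of queries up to $2^{n-m-3}-1$.

(ii) The lower bound concerns the point that a method returns, and it matches Theorem 4.1(ii) and (iii). We make no optimality claim for methods that need only pass through a good point without identifying it, nor for the number of queries in Theorem 4.2(i).
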